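# Coordinate Descent After the Face-Off: Do Primal and Dual Costs Add?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized coordinate descent (RCD) for L2-regularized empirical risk minimization can work with the rows of the data matrix (primal RCD) or with its columns (dual RCD). Csiba and Richtárik showed that the sparsity structure decides which is cheaper. We ask what happens when one part of the matrix suits the primal method and the rest suits the dual. We introduce an explicit quantity $A_\star$ and a mixed method whose total cost it governs, for all smooth convex losses. Up to logarithms, our bound is never worse than the bounds for accelerated primal RCD, accelerated dual RCD and entrywise sampling. It can beat all of them at once by a polynomial factor. We then prove a matching lower bound for randomized methods that treat the entries as black-box linear maps. It holds for every matrix once one row and one column are appended. In this model the two costs do not add: a matrix with $m$ nonzeros can split into a part of primal cost $O(m)$ and a part of dual cost $O(m)$, and still require $m^{7/6-o(1)}$ multiplications.

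## 1 Introduction

Let $\mathbf X\in\mathbb R^{d\times n}$ hold $n$ examples with $d$ features, and let $m=\|\mathbf X\|_0$ be its number of nonzeros. Suppose the losses are $\beta$-smooth and the regularization constant is $\lambda$, and put $\kappa:=\beta/(\lambda n)$. Csiba and Richtárik [8] showed that with optimal serial sampling, and ignoring logarithms, the total complexities of primal and dual RCD are $m+\kappa C_P(\mathbf X)$ and $m+\kappa C_D(\mathbf X)$, where

$$C_P(\mathbf X)=\sum_i\|\mathbf X_{i:}\|_0\|\mathbf X_{i:}\|^2,\qquad C_D(\mathbf X)=\sum_j\|\mathbf X_{:j}\|_0\|\mathbf X_{:j}\|^2 .$$

Their comparison picks one winner for the whole matrix. However, a data set can contain both very common features and very long examples, and then neither method suits all of it. This suggests two questions. *If $\mathbf X=\mathbf Y+\mathbf Z$, can the problem be solved at cost $m+\kappa(C_P(\mathbf Y)+C_D(\mathbf Z))$? If not, what is the best that mixing can achieve?*

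The bounds of [8] have been improved in two directions. Acceleration with nonuniform sampling [5, 7, 14, 19] gives $m+\sqrt\kappa A_P$ and $m+\sqrt\kappa A_D$, where

$$A_P:=\sum_i\|\mathbf X_{i:}\|_0\|\mathbf X_{i:}\|,\qquad A_D:=\sum_j\|\mathbf X_{:j}\|_0\|\mathbf X_{:j}\|.$$

See [2] for a comparison of primal-dual methods on sparse data. For the squared loss one can also sample individual entries. When the strong convexity comes from the regularizer, the bounds of Gupta and Sidford [10] and of Carmon, Jin, Sidford and Tian [6] take the form $m+\sqrt\kappa A$, with

$$A_{GS}:=m^{2/3}\Big(\|\mathbf X\|_F\sum_j\|\mathbf X_{:j}\|_1\|\mathbf X_{:j}\|\Big)^{1/3},\qquad A_{CJST}:=\sqrt m\,\max\Big\{\sum_i\|\mathbf X_{i:}\|_1^2,\ \sum_j\|\mathbf X_{:j}\|_1^2\Big\}^{1/2}.$$

Yu, Lin and Yang [18] sample primal and dual coordinates together, but obtain no gain in total cost for general matrices. Leverage score sampling [1] and interior point methods [11] depend on other parameters or need more structure, and we do not compare with them.

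### 1.1 Contributions

Call a row or a column a *line*. For a line $v$, let $R_v$ be its Euclidean norm and let $\mathcal N_v$ be the set of lines $t$ that cross it at a nonzero entry. Denote that entry by $X_{vt}$. Define

$$c_v:=\min_{S\subseteq\mathcal N_v}\Big[\Big(\sum_{t\in S}|X_{vt}|^{2/3}\Big)^{3/2}+\sum_{t\in\mathcal N_v\setminus S}R_t\Big],\qquad A_\star(\mathbf X):=\sum_v c_v. \tag{1}$$

First, we give a method of total complexity $m+\sqrt\kappa A_\star$, up to logarithms (Theorem 3). The quantity $A_\star$ is at most three times each of the four quantities above (Theorem 6), and it can be polynomially smaller than all of them.

Second, we show that $A_\star$ is the right quantity (Theorem 4 and Corollary 5). Every matrix can be bordered by one row and one column so that $A_\star$ changes by a constant factor and no method does better, up to logarithms. The lower bound is proved in an oracle model where entries are linear maps of known norm. It covers all adaptive randomized methods and holds already for ridge regression.

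Third, we deduce that in this model the answer to the first question is no (Theorem 7).

## 2 A Symmetric Formulation of ERM

We consider the problem

$$\min_{w\in\mathbb R^d}\Big[P(w):=\frac1n\sum_{j=1}^n\phi_j(\langle\mathbf X_{:j},w\rangle)+\frac\lambda2\|w\|^2\Big],\tag{2}$$

where the $\phi_j$ are convex and $\beta$-smooth and $\mathbf X$ has no zero lines. Let $w^*$ be its solution.

We attach a variable $u_v$ and a convex 1-smooth function $f_v$ to every line. For a row $i$ let $f_i(s):=s^2/2$, and for a column $j$ let $f_j(s):=\phi_j(s/\sqrt\kappa)/(\lambda n)$. Put

$$f(u):=\sum_vf_v(u_v),\qquad \mathbf M:=\sqrt\kappa\begin{pmatrix}0&\mathbf X\\-\mathbf X^\top&0\end{pmatrix},\qquad u^*:=(w^*,\sqrt\kappa\,\mathbf X^\top w^*).$$

Then $f(0)=P(0)/\lambda$ and $f(u^*)=P(w^*)/\lambda$. The condition $\nabla P(w^*)=0$ becomes

$$u^*+\mathbf M\nabla f(u^*)=0,\tag{3}$$

in which rows and columns play the same role.

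**Block data.** For the lower bound we allow each line $v$ to carry a space $\mathbb R^{q_v}$. Now $w_i\in\mathbb R^{q_i}$, the loss $\phi_j$ is defined on $\mathbb R^{q_j}$, and entry $(i,j)$ is a $q_i\times q_j$ matrix $\mathcal X_{ij}$ of spectral norm at most $|X_{ij}|$. The argument of $\phi_j$ is $\sum_i\mathcal X_{ij}^\top w_i$. We call this an instance with *profile* $\mathbf X$. Ordinary data is the case $q_v=1$. Equation (3) carries over with $\mathbf M$ built from the blocks.

## 3 Mixed RCD

The method has one parameter for each nonzero entry $e=\{v,t\}$, namely a rate $0<r_e\le\min\{R_v,R_t\}$.

- If $r_e=\min\{R_v,R_t\}$, the entry is *owned* by its line of smaller norm, with ties broken arbitrarily. We set $r_{vt}:=R_v$ and $r_{tv}:=R_t$.
- Otherwise the entry is *loose*, and we set $r_{vt}:=r_{tv}:=r_e$.

An entry owned by its row is paid for as in primal RCD, and one owned by its column as in dual RCD. A loose entry is visited less often than either of its lines. The rates are *admissible* if

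$$\sum_{e\text{ loose on }v}X_e^2/r_e^2\le1\qquad\text{for every line }v.\tag{4}$$

Define

$$\theta_{vt}:=\frac{X_{vt}^2}{2r_{vt}^2},\quad \pi_{vt}:=1+\sqrt\kappa\,r_{vt},\quad \pi_v:=1+\sqrt\kappa R_v,\quad \Pi:=\sum_v\pi_v,\quad\eta:=\frac1{4\Pi}.$$

Then $\pi_{vt}\le\pi_v$, and (4) gives $\sum_t\theta_{vt}\le1$. Below, $y_{vt}$ is the last gradient that line $v$ sent to line $t$.

> **Algorithm 1: Mixed RCD**
>
> **Initialize:** $u=0$ and $y_{vt}=\nabla f_v(0)$ for all $v$ and $t\in\mathcal N_v$.
>
> **For** $k=0,1,\dots$
>
> 1. For every line $t$, set $u_t\leftarrow(1-\eta)u_t-\eta\sum_{v\in\mathcal N_t}\mathbf M_{tv}y_{vt}$.
> 2. Sample a line $v$ with probability $\pi_v/\Pi$, and sample $\tau$ uniformly from $[0,\pi_v]$. Compute $x=\nabla f_v(u_v)$.
> 3. For every $t\in\mathcal N_v$ with $\pi_{vt}\ge\tau$, let $\Delta=x-y_{vt}$ and set
> $$y_{vt}\leftarrow x,\qquad u_t\leftarrow u_t-\frac{\mathbf M_{tv}\Delta}{4\pi_{vt}},\qquad u_v\leftarrow u_v-\frac{\theta_{vt}}2\Delta .$$
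>
> The iterate $w^k$ consists of the row variables of $u$ after $k$ iterations.

The individual ingredients are familiar. Stored gradients come from SAGA [9], and the update of $u_t$ is a random extrapolation as in [7, 19]. The update of $u_v$ resembles the pull towards a snapshot in [3, 4]. Making one endpoint responsible for an edge is a standard device in dynamic graph algorithms [12].

## 4 Number of Iterations and Total Cost

We charge one unit for an arithmetic operation, a random number, or an evaluation of $\phi_j'$. On block data, the same bounds count products of a block or its transpose with a vector. Proofs are in the Appendix.

### 4.1 Number of iterations

**Theorem 1.** Let the rates be admissible, let $0<\epsilon<1$, and put $C:=2+2\kappa\|\mathbf X\|_F^2$. If $k\ge4\Pi\log(C/\epsilon)$, then on every instance with profile $\mathbf X$,

$$\mathbb E\|w^k-w^*\|^2\le\epsilon\|w^*\|^2\qquad\text{and}\qquad\mathbb E[P(w^k)-P(w^*)]\le\epsilon\,(P(0)-P(w^*)).$$

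### 4.2 Cost of one iteration

As written, step 1 touches the whole matrix and step 3 may touch a whole line. Both can be carried out implicitly.

**Theorem 2.** Algorithm 1 can be implemented so that an iteration has expected cost

$$O\Big(1+\frac1\Pi\sum_e(1+\sqrt\kappa\,r_e)\Big).$$

Initialization and output cost $O(m)$.

### 4.3 Total cost

**Theorem 3.** Admissible rates with $\sum_er_e\le3A_\star(\mathbf X)$ can be computed in time $O(m\log m)$. With these rates, Algorithm 1 reaches the accuracy of Theorem 1 at total expected cost

$$O\big((m+\sqrt\kappa\,A_\star(\mathbf X))\log(C/\epsilon)\big).$$

## 5 A Matching Lower Bound

A scalar matrix is known completely after $m$ reads, so no oracle lower bound on scalar data can exceed $m$. We therefore use block data, much as lower bounds for finite sums use high-dimensional components [17].

A *multiplication method* knows the profile, the dimensions, $\lambda$ and the losses. It learns about the blocks only through products $\mathcal X_{ij}a$ and $\mathcal X_{ij}^\top a$, for entries and vectors $a$ of its choice. It may be randomized and adaptive, and all other computation is free. Block versions of primal and dual RCD are of this kind, and so is Algorithm 1.

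Let $T_\star(\mathbf X,\kappa)$ be the least worst-case expected number of products with which such a method guarantees

$$\mathbb E\|w-w^*\|^2\le\tfrac1{32}\|w^*\|^2$$

on all instances with profile $\mathbf X$, in all dimensions.

For $0<\gamma\le1$, call $\mathbf X$ *$\gamma$-linked* if for each nonzero $X_{ij}$ there are a row $i'$ and a column $j'$, possibly equal to $i$ and $j$, such that

$$\min\{|X_{i'j}|,\,|X_{i'j'}|,\,|X_{ij'}|\}\ge\gamma\min\{R_i,R_j\}.$$

**Theorem 4.** Let $\mathbf X$ be $\gamma$-linked and let $H:=1+\ln\max\{d,n\}$. For every $\kappa>0$,

$$T_\star(\mathbf X,\kappa)\ \ge\ \frac{\gamma\sqrt\kappa\,A_\star(\mathbf X)}{3072\,H^{3/2}}-m .$$

This holds even if all the losses are squared losses.

Every matrix is one row and one column away from being linked. Let $\mathbf X^+$ be $\mathbf X$ with a row $0$ and a column $0$ appended, where

$$X^+_{0j}=R_j,\qquad X^+_{i0}=R_i,\qquad X^+_{00}=\|\mathbf X\|_F.$$

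If the examples have unit norm, the new row gives each of them the usual intercept feature.

**Corollary 5.** For every $\mathbf X$, the matrix $\mathbf X^+$ is $2^{-1/2}$-linked and $A_\star(\mathbf X)\le A_\star(\mathbf X^+)\le6A_\star(\mathbf X)$. Hence, up to absolute constants,

$$\frac{m+\sqrt\kappa A_\star(\mathbf X)}{H^{3/2}}\ \lesssim\ m+T_\star(\mathbf X^+,\kappa)\ \lesssim\ (m+\sqrt\kappa A_\star(\mathbf X))\log C .$$

## 6 The Face-Off Revisited

### 6.1 General data

**Theorem 6.** For every $\mathbf X$,

$$A_\star\le2\sum_{X_{ij}\ne0}\min\{R_i,R_j\}\le2\min\{A_P,A_D\},\qquad A_\star\le2A_{CJST},\qquad A_\star\le3A_{GS}.$$

By Cauchy–Schwarz, $2\sqrt\kappa A_P\le2\sqrt{m\kappa C_P}\le m+\kappa C_P$, and likewise for the dual. So Theorem 3 also recovers both bounds of [8].

### 6.2 Binary data

All these bounds can be polynomially loose at the same time. Start from the $k^2\times k^2$ all-ones matrix. Extend each of its lines by $k^3$ further ones, each lying on a new line of its own. Then $m=k^4+2k^5$.

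For an original line, take $S$ in (1) to be the original lines that cross it. This gives $c_v\le2k^3$. A new line has $c_v\le1$. Therefore $A_\star\le3m$.

In contrast, $A_P$, $A_D$ and $A_{CJST}$ are of order $m^{13/10}$, and $A_{GS}$ is of order $m^{19/15}$. Even the sum of minima in Theorem 6 is of order $m^{11/10}$, so the loose entries are essential here.

### 6.3 The costs do not add

Let $\mathbf J$ be the $k^2\times k^4$ all-ones matrix, let $\mathbf I$ be the identity of order $k^4$, and let $\mathbf 1$ denote all-ones columns. Consider

$$\mathbf X_1=\begin{pmatrix}k\mathbf 1&\mathbf J/k\\k\mathbf 1&k\mathbf I\end{pmatrix},\qquad\mathbf X_2=\begin{pmatrix}k^2&k\mathbf 1^\top\\k\mathbf 1&\mathbf J/k\end{pmatrix}.$$

Both have $m=\Theta(k^6)$ nonzeros.

**Theorem 7.** For both matrices, $T_\star(\cdot,1)=\Omega(m^{7/6}/\log^{3/2}m)$ as $k\to\infty$. Moreover:

(i) $\mathbf X_1=\mathbf Y+\mathbf Z$, where $\mathbf Y$ and $\mathbf Z$ have disjoint supports and $C_P(\mathbf Y)+C_D(\mathbf Z)\le5m$.

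(ii) For $\mathbf X=\mathbf X_2$ we have $\sum_j\|\mathbf X_{:j}\|_1^2=O(m)$ and $A_{GS}=O(m^{7/6})$.

In part (i), each part alone is solved in nearly linear time by plain RCD, yet their sum needs polynomially many passes. Since $A_P(\mathbf X_1)=O(m^{7/6})$, accelerated primal RCD is already nearly optimal there.

Part (ii) concerns numerical sparsity. For multiplication methods, the maximum in $A_{CJST}$ cannot be replaced by a minimum, and the bound $A_{GS}$ is attained up to logarithms.

## 7 Conclusions and Extensions

The choice between primal and dual can be made entry by entry, and the gain can be polynomial. What an owned entry costs, however, is the norm of the *whole* line that owns it, including the entries handled by other means. Theorem 4 shows that multiplication methods cannot avoid this in general.

The lower bound has two limitations. It uses blocks of exponentially large dimension, so it does not exclude faster methods that exploit scalar entries, such as sketching or elimination. It also needs a linked matrix, and we do not claim that $A_\star$ is tight for every matrix before bordering. The upper bound has neither restriction. We have not tested the method numerically.

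# APPENDIX

Since $\|\cdot\|_1\le\|\cdot\|_{2/3}$ and $|X_{vt}|\le R_t$, definition (1) gives

$$R_v\le\sum_t|X_{vt}|\le c_v.\tag{5}$$

We also use the inequality $(a+b)^{3/2}\le\sqrt2\,(a^{3/2}+b^{3/2})$ for $a,b\ge0$.

## Proof of Theorem 1

Unlabelled sums run over ordered pairs $(v,t)$ with $t\in\mathcal N_v$. Let $x^*:=\nabla f(u^*)$ and define

$$B(u):=f(u)-f(u^*)-\langle x^*,u-u^*\rangle,\qquad Y:=\frac14\sum\theta_{vt}\|y_{vt}-x_v^*\|^2.$$

We show that an iteration contracts $B(u)+Y$ by the factor $1-\eta$ in expectation.

Fix the state $(u,y)$. Let $\bar u$ be the result of step 1, and let $u^+$ and $Y^+$ be the values after step 3. Put

$$\xi:=\nabla B(\bar u)=\nabla f(\bar u)-x^*,\qquad\delta_{vt}:=\nabla f_v(\bar u_v)-y_{vt},$$

so that $y_{vt}-x^*_v=\xi_v-\delta_{vt}$. The pair $(v,t)$ is processed with probability $p_{vt}=\pi_{vt}/\Pi=4\eta\pi_{vt}$.

*Step 1.* Since $B$ is convex and 1-smooth and $\nabla B(u^*)=0$,

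$$B(u)\ge B(\bar u)+\langle\xi,u-\bar u\rangle,\qquad 0=B(u^*)\ge B(\bar u)+\langle\xi,u^*-\bar u\rangle+\tfrac12\|\xi\|^2.$$

Combine these with weights $1-\eta$ and $\eta$. By (3), component $t$ of $(1-\eta)u+\eta u^*-\bar u$ equals $\eta\sum_v\mathbf M_{tv}(y_{vt}-x_v^*)$. Skew-symmetry gives $\langle\xi,\mathbf M\xi\rangle=0$, so

$$B(\bar u)\le(1-\eta)B(u)+\eta\sum\langle\xi_t,\mathbf M_{tv}\delta_{vt}\rangle-\frac\eta2\|\xi\|^2.\tag{6}$$

*Step 3.* Smoothness gives $B(u^+)\le B(\bar u)+\langle\xi,u^+-\bar u\rangle+\frac12\|u^+-\bar u\|^2$. For the linear term,

$$\mathbb E\langle\xi,u^+-\bar u\rangle=-\eta\sum\langle\xi_t,\mathbf M_{tv}\delta_{vt}\rangle-\frac12\sum p_{vt}\theta_{vt}\langle\xi_v,\delta_{vt}\rangle.\tag{7}$$

For the quadratic term, note that the sampled line and its processed neighbours are distinct lines. For any $S\subseteq\mathcal N_v$ we have $\|\sum_{t\in S}\theta_{vt}\delta_{vt}\|^2\le\sum_{t\in S}\theta_{vt}\|\delta_{vt}\|^2$. Also $\|\mathbf M_{tv}\|^2\le\kappa X_{vt}^2=2\theta_{vt}(\pi_{vt}-1)^2$. Hence

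$$\frac12\mathbb E\|u^+-\bar u\|^2\le\sum p_{vt}\theta_{vt}\Big(\frac18+\frac{(1-1/\pi_{vt})^2}{16}\Big)\|\delta_{vt}\|^2\le\sum\Big(\frac{p_{vt}}4-\frac\eta2\Big)\theta_{vt}\|\delta_{vt}\|^2.\tag{8}$$

The last step bounds the bracket by $\frac14-\frac1{8\pi_{vt}}$. Finally,

$$\mathbb EY^+=Y+\frac12\sum p_{vt}\theta_{vt}\langle\xi_v,\delta_{vt}\rangle-\frac14\sum p_{vt}\theta_{vt}\|\delta_{vt}\|^2.\tag{9}$$

When we add (6)–(9), the inner products cancel and we obtain

$$\mathbb E[B(u^+)+Y^+]\le(1-\eta)B(u)+Y-\frac\eta2\Big(\|\xi\|^2+\sum\theta_{vt}\|\delta_{vt}\|^2\Big)\le(1-\eta)(B(u)+Y).$$

The second inequality uses $\|\xi_v-\delta_{vt}\|^2\le2\|\xi_v\|^2+2\|\delta_{vt}\|^2$ and $\sum_t\theta_{vt}\le1$.

*Conclusion.* By (3), $\langle x^*,u^*\rangle=0$, so $B(0)=(P(0)-P(w^*))/\lambda$. Initially $Y\le\frac14\|\nabla B(0)\|^2\le\frac12B(0)$. Since $B(u)\ge\frac12\|w-w^*\|^2$,

$$\mathbb E\|w^k-w^*\|^2\le3(1-\eta)^k\,(P(0)-P(w^*))/\lambda.$$

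Smoothness of $P$ gives $P(w)-P(w^*)\le\frac{\lambda C}4\|w-w^*\|^2$. Applying this at $w=0$ proves the first claim, and applying it at $w=w^k$ proves the second. ∎

## Proof of Theorem 2

If $\{v,t\}$ is owned, by either of its lines, then $\pi_{vt}=\pi_v$ and the pair $(v,t)$ is processed whenever $v$ is sampled. For fixed $v$, all such $y_{vt}$ therefore share one value $y_v$.

Let $\mathbf M'$ be the part of $\mathbf M$ on owned entries. Let $b_t$ be the sum of $\mathbf M_{tv}y_{vt}$ over the loose entries $\{v,t\}$ of line $t$. We store $u$ in the form

$$u=\zeta\,(a-\mathbf M'h)-\mathbf M'y-b,$$

starting from $\zeta=1$, $a=b$ and $h=-y$. Step 1 is then just $\zeta\leftarrow(1-\eta)\zeta$. Substitution shows that step 3 amounts to the following updates.

- For all owned entries of $v$ together, add $\Delta=x-y_v$ to $y_v$, and add $\zeta^{-1}(\frac1{4\pi_v}-1)\Delta$ to $h_v$.
- For each processed loose entry, let $\Delta=x-y_{vt}$ and update $y_{vt}$. Add $\mathbf M_{tv}\Delta$ to $b_t$, and add $\zeta^{-1}(1-\frac1{4\pi_{vt}})\mathbf M_{tv}\Delta$ to $a_t$.
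- Add $\zeta^{-1}$ times the change of $u_v$ to $a_v$. The sum of $\theta_{vt}$ over owned entries is precomputed.

The loose entries of each line are kept sorted by rate, so only the processed ones are visited. We count this sorting as part of choosing the rates. Lines are sampled in constant time by the alias method.

It remains to compute $u_v$ in step 2, which needs $(\mathbf M'h)_v$ and $(\mathbf M'y)_v$. Write $\mathbf M'=\mathbf O-\mathbf O^\top$, where $\mathbf O_{vt}=\mathbf M_{vt}$ if $v$ owns $\{v,t\}$ and $\mathbf O_{vt}=0$ otherwise. We compute $(\mathbf Oh)_v$ and $(\mathbf Oy)_v$ on demand, and we keep $\mathbf O^\top h$ and $\mathbf O^\top y$ in memory. An iteration changes $h$ and $y$ only at $v$. Both tasks therefore involve only the entries that $v$ itself owns.

Thus an owned entry is touched only when its owner is sampled, which has probability $(1+\sqrt\kappa r_e)/\Pi$. A loose entry is touched with twice this probability. Each touch costs $O(1)$. ∎

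## Proof of Theorem 3

Given sets $S_v\subseteq\mathcal N_v$, define

$$\alpha_{vt}:=|X_{vt}|^{2/3}\Big(\sum_{s\in S_v}|X_{vs}|^{2/3}\Big)^{1/2}\ \text{ for }t\in S_v,\qquad\alpha_{vt}:=\infty\ \text{ otherwise}.$$

For $e=\{v,t\}$ let $r_e:=\min\{R_v,R_t,\max\{\alpha_{vt},\alpha_{tv}\}\}$. A loose entry has $r_e\ge\alpha_{vt}$, and $\sum_tX_{vt}^2/\alpha_{vt}^2\le1$. So (4) holds.

Moreover, $r_e\le\min\{R_t,\alpha_{vt}\}+\min\{R_v,\alpha_{tv}\}$. Summing over entries gives

$$\sum_er_e\le\sum_v\Big[\sum_{t\in S_v}\alpha_{vt}+\sum_{t\in\mathcal N_v\setminus S_v}R_t\Big],$$

and the bracket is the one in (1) with $S=S_v$.

To choose $S_v$, put $a_t:=|X_{vt}|^{2/3}$, sort $\mathcal N_v$ by decreasing $R_t/a_t$, and take the best prefix. Let $S^*$ attain $c_v$, and let $S$ be the shortest prefix with $\sum_Sa_t\ge\sum_{S^*}a_t$. By the choice of order, $\sum_SR_t\ge\sum_{S^*}R_t$. Also $\sum_Sa_t\le\sum_{S^*}a_t+\max_ta_t$. The value of $S$ is therefore at most $\sqrt2\,(c_v+\max_t|X_{vt}|)\le3c_v$, by (5).

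By Theorems 1 and 2, the total cost is $O((\Pi+m+\sqrt\kappa A_\star)\log(C/\epsilon))$. Finally, (5) gives $\Pi\le2m+\sqrt\kappa A_\star$. ∎

## Proof of Theorem 4

We build a quadratic chain, as in [13], for each line. Every fourth link of the chain is spread over many entries of that line, so a method has to use many of them to advance. We need two lemmas. The first selects the entries.

**Lemma 8.** Let

$$s_v:=\max_{\emptyset\ne J\subseteq\mathcal N_v}|J|\cdot\min_{t\in J}\min\{R_t,\ \sqrt{|J|}\,|X_{vt}|\}.$$

Then $c_v\le H^{3/2}s_v$.

*Proof.* Start with $J=\mathcal N_v$ and repeatedly remove an element that attains the minimum over $t$. The element removed when $|J|=g$ satisfies $R_t\le s_v/g$ or $|X_{vt}|\le s_vg^{-3/2}$. Let $S$ consist of the elements that satisfy the second inequality. Let $H_1$ and $H_2$ be the sums of $1/g$ over $S$ and over its complement. Then $H_1+H_2\le H$, and $c_v\le s_v(H_1^{3/2}+H_2)\le H^{3/2}s_v$. ∎

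The second lemma bounds the speed of any method. Tracking the overlap with a hidden vector query by query is in the spirit of [16].

**Lemma 9.** Let $J$ be a set of size $g$, let $\ell\ge1$ be an integer, and let $T:=\lfloor g\ell/12\rfloor$. Fix a unit vector $z_0$ of dimension $q$ and define

$$z_{p+1}:=g^{-1/2}(\mathbf U_{p,t}z_p)_{t\in J},\qquad0\le p<2\ell,$$

where the $\mathbf U_{p,t}$ are independent Haar orthogonal matrices of order $g^pq$. A query names one $t$ and vectors $(a_p)_p$. It returns either $(\mathbf U_{p,t}a_p)_p$ or $(\mathbf U_{p,t}^\top a_p)_p$, as requested. Let $\mathcal F_\tau$ be the transcript of the first $\tau$ queries of a deterministic method, kept constant after the method stops. If $q$ is large enough in terms of $g$ and $\ell$, then

$$\mathbb E\,\big\|\mathbb E[z_p\mid\mathcal F_T]\big\|^2\le\tfrac14\qquad\text{for }\ell\le p\le2\ell.$$

*Proof.* We use the standard conditioning property of Haar measure (see, e.g., [15]), which follows from invariance by induction on the queries. Given $\mathcal F_\tau$, the matrices remain independent. Each $\mathbf U_{p,t}$ is known on a subspace of dimension at most $\tau$, and is a uniformly random isometry between the orthogonal complements of that subspace and of its image.

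Let $\mathbf P_{p,t}$ be the projector onto the known subspace. Then $\mathbb E[\mathbf U_{p,t}\mid\mathcal F_\tau]=\mathbf U_{p,t}\mathbf P_{p,t}$. Given $\mathcal F_\tau$ and $z_p$, with $\tau\le T$, the mean of $z_{p+1}$ is a known contraction applied to $z_p$. Its covariance is block diagonal and at most $(q-T)^{-1}\mathbf I$. The law of total covariance and induction on $p$ give

$$\operatorname{Cov}(z_p\mid\mathcal F_\tau)\preceq\frac p{q-T}\mathbf I\preceq\delta\mathbf I,\qquad\delta:=\frac{2\ell}{q-T}.\tag{10}$$

Write $\mu_p^\tau:=\mathbb E[z_p\mid\mathcal F_\tau]$ and $b_p(\tau):=\mathbb E\|\mu_p^\tau\|^2$. By conditional independence and Jensen's inequality,

$$\|\mu_{p+1}^\tau\|^2=\frac1g\sum_t\|\mathbf P_{p,t}\mu_p^\tau\|^2\le\frac1g\,\mathbb E\Big[\sum_t\|\mathbf P_{p,t}z_p\|^2\,\Big|\,\mathcal F_\tau\Big].$$

Query number $\tau$ enlarges the known subspace at level $p$ for only one $t$, by at most one orthogonal unit vector $a$. This increases $\sum_t\|\mathbf P_{p,t}z_p\|^2$ by $\langle a,z_p\rangle^2$.

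The vector $a$ is determined by $\mathcal F_{\tau-1}$ and $\mathbf U_{p,t}$, whereas $z_p$ depends only on lower levels. So the two are independent given $\mathcal F_{\tau-1}$, and (10) yields $\mathbb E\langle a,z_p\rangle^2\le b_p(\tau-1)+\delta$. Therefore

$$b_{p+1}(\tau)\le\frac1g\sum_{\tau'=0}^{\tau-1}\big(b_p(\tau')+\delta\big),\qquad b_0\equiv1.$$

Induction with the identity $\sum_{\tau'<\tau}\binom{\tau'}r=\binom\tau{r+1}$ gives

$$b_p(T)\le\binom Tpg^{-p}+\delta\sum_{r=1}^p\binom Trg^{-r}\le\Big(\frac{eT}{gp}\Big)^p+\delta e^{T/g}.$$

For $p\ge\ell$ the first term is at most $e/12<0.23$. The second is below $0.02$ for large $q$. ∎

We now prove the theorem.

**The chain of a line.** Fix a line $v$ and a set $J$ attaining $s_v$. Put

$$g:=|J|,\qquad\Lambda:=\frac{\gamma s_v}{2g},\qquad\ell:=\lfloor\sqrt\kappa\Lambda/8\rfloor.$$

Lines with $\ell=0$ get no chain. Since $R_v\ge\sqrt g\min_{t\in J}|X_{vt}|$, every $t\in J$ satisfies

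$$\Lambda/\sqrt g\le|X_{vt}|/2,\qquad\Lambda\le\gamma\min\{R_v,R_t\}/2.\tag{11}$$

As $\mathbf X$ is $\gamma$-linked, each $t\in J$ lies on a closed walk $v\to t\to t'\to t''\to v$ whose last three entries have magnitude at least $2\Lambda$. Let $\omega_t(0),\omega_t(1),\dots$ run around this walk repeatedly, starting at $v$ if $v$ is a column and at $t$ otherwise. Then $\omega_t(s)$ is a column exactly when $s$ is even.

Call the step from $s$ to $s+1$ *hidden* if it is the first of the four steps listed above. This is every fourth step, and it occurs at the same time for all $t$.

For $0\le s<8\ell$, layer $s$ is a space $\mathcal H_s=\bigoplus_{t\in J}\mathcal H_{s,t}$, where $\mathcal H_{s,t}$ is a fresh group of coordinates belonging to the line $\omega_t(s)$. Take $\dim\mathcal H_0$ large enough for Lemma 9. Define isometries $\mathbf W_s:\mathcal H_s\to\mathcal H_{s+1}$ as follows.

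- At a step that is not hidden, $\mathcal H_{s+1,t}$ is a copy of $\mathcal H_{s,t}$ and $\mathbf W_s$ is the identity.
- At a hidden step, all of $\mathcal H_s$ belongs to $v$. Each $\mathcal H_{s+1,t}$ is a copy of the whole of $\mathcal H_s$, and $\mathbf W_sh:=g^{-1/2}(\mathbf U_th)_{t\in J}$, with new independent Haar matrices $\mathbf U_t$.

Fix a unit vector $h_0\in\mathcal H_0$ and let $h_{s+1}:=\mathbf W_sh_s$.

The odd layers hold features $w_s$. The even layer $s$ holds the predictions $\Lambda(\mathbf W_s^\top w_{s+1}-\mathbf W_{s-1}w_{s-1})$, with the second term absent for $s=0$. We use the loss $\frac\beta2\|\text{prediction}-\text{label}\|^2$. The label is $\Lambda\sqrt g\,h_0$ in layer 0 and zero in the other layers.

**The instance.** Take the direct sum of the chains of all lines, with independent randomness. By (11), one step of one chain contributes a map of norm at most $|X_e|/2$ to the block of any entry $e$. Distinct steps of the same parity use disjoint coordinates, and so do different chains. Each block is thus a sum of two maps of norm at most $|X_e|/2$. Hence the instance has profile $\mathbf X$.

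**The solution.** The chain of $v$ contributes to $2P/\lambda$ the term

$$\kappa\Lambda^2\Big(\|\mathbf W_0^\top w_1-\sqrt g\,h_0\|^2+\sum_{s\ge2\text{ even}}\|\mathbf W_s^\top w_{s+1}-\mathbf W_{s-1}w_{s-1}\|^2\Big)+\sum_{s\text{ odd}}\|w_s\|^2.$$

Projecting every $w_s$ onto $h_s$ projects each residual onto the vector $h_s$ of its own layer, so no term increases. The unique minimizer therefore has the form $w_s^*=\sigma_sh_s$. The numbers $\sigma_s$ are deterministic, and they minimize

$$\kappa\Lambda^2\Big((\sigma_1-\sqrt g)^2+\sum_{s\ge2\text{ even}}(\sigma_{s+1}-\sigma_{s-1})^2\Big)+\sum_{s\text{ odd}}\sigma_s^2.$$

The choice $\sigma\equiv\sqrt g$ has value $4g\ell$, so at the minimum $\sum_s\sigma_s^2\le4g\ell$. By Cauchy–Schwarz and $\sqrt\kappa\Lambda\ge8\ell$, we also have

$$(\sigma_s-\sqrt g)^2\le4\ell\cdot\frac{4g\ell}{\kappa\Lambda^2}\le\frac g4.$$

Hence $\sigma_s^2\ge g/4$ for every odd $s$.

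**A neglected chain is not solved.** Let $K_v$ be the number of products with the blocks $\{v,t\}$, $t\in J$. Call the chain *neglected* if $\mathbb EK_v\le g\ell/48$. In that case Markov's inequality gives $\mathbb P(K_v\le T)\ge3/4$, where $T=\lfloor g\ell/12\rfloor$.

Condition on the method's coins and on all other chains. The Haar matrices of this chain occur only in the blocks counted by $K_v$. A product with such a block can be computed from one query of Lemma 9, so the lemma applies. The event $\{K_v\le T\}$ is determined by $\mathcal F_T$, and on this event so is the output $w$.

Each of the $2\ell$ odd layers $s>4\ell$ is preceded by at least $\ell$ hidden steps, so $h_s=z_p$ for some $p\ge\ell$. The conditional variance of the unit vector $h_s$ is $1-\|\mathbb E[h_s\mid\mathcal F_T]\|^2$. Averaging over the conditioning, we get

$$\mathbb E\|w_s-w_s^*\|^2\ge\sigma_s^2\Big(\mathbb P(K_v\le T)-\frac14\Big)\ge\frac g8.$$

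A neglected chain therefore contributes at least $g\ell/4$ to $\mathbb E\|w-w^*\|^2$.

**Summing over lines.** Let $\Sigma:=\sum_vg_v\ell_v$. Then $\|w^*\|^2\le4\Sigma$, so a successful method has $\mathbb E\|w-w^*\|^2\le\Sigma/8$. The neglected chains thus account for at most half of $\Sigma$, and $\sum_v\mathbb EK_v\ge\Sigma/96$.

Each product is counted by at most two lines. On average over our random instance, the method therefore makes at least $\Sigma/192$ products. Finally, Lemma 8 and $\sum_vg_v\le2m$ give

$$\Sigma\ge\sum_v\Big(\frac{\gamma\sqrt\kappa\,s_v}{16}-g_v\Big)\ge\frac{\gamma\sqrt\kappa\,A_\star}{16H^{3/2}}-2m.\qquad∎$$

## Proof of Corollary 5

Bordering multiplies the norm of each old line by $\sqrt2$, and the two new lines have norm $\sqrt2\|\mathbf X\|_F$. The choice $i'=j'=0$ then shows that $\mathbf X^+$ is $2^{-1/2}$-linked. No $c_v$ decreases, so $A_\star(\mathbf X)\le A_\star(\mathbf X^+)$.

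For an old line, add the new neighbour to its optimal set $S$. By (5), the resulting value is at most $\sqrt2(c_v+R_v)\le2\sqrt2c_v$. For the two new lines take $S=\emptyset$. Together they contribute

$$\sqrt2\sum_vR_v+2\sqrt2\|\mathbf X\|_F\le2\sqrt2\sum_vR_v\le2\sqrt2A_\star(\mathbf X).$$

Hence $A_\star(\mathbf X^+)\le4\sqrt2A_\star(\mathbf X)$. Since $\|\mathbf X^+\|_0\le4m$ and $\|\mathbf X^+\|_F=2\|\mathbf X\|_F$, the last claim follows from Theorems 3 and 4. ∎

## Proof of Theorem 6

Let $\nu_t>0$ satisfy $\sum_{t\in\mathcal N_v}\nu_t\le1$. For every $S$, Hölder's inequality gives $(\sum_S|X_{vt}|^{2/3})^{3/2}\le\sum_S|X_{vt}|/\sqrt{\nu_t}$. Hence

$$c_v\le\sum_{t\in\mathcal N_v}a_{vt},\qquad a_{vt}:=\min\{R_t,\ |X_{vt}|/\sqrt{\nu_t}\}.$$

We make three choices of $\nu$.

(a) With $\nu_t=X_{vt}^2/R_v^2$ we get $a_{vt}=\min\{R_v,R_t\}$. This proves the first inequality. The second holds because $A_P$ and $A_D$ are the sums of $R_i$ and of $R_j$ over the nonzero entries.

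(b) With $\nu_t=1/|\mathcal N_v|$ we get $c_v\le\sqrt{|\mathcal N_v|}\sum_t|X_{vt}|$. Cauchy–Schwarz, applied separately to rows and columns, gives $A_\star\le2A_{CJST}$.

(c) Take $\nu_t=\frac12(X_{vt}^2/R_v^2+R_t^2/\|\mathbf X\|_F^2)$, and let $j$ be the column among $v$ and $t$. Then

$$a_{vt}\le R_t,\qquad a_{vt}\le\sqrt2R_j,\qquad a_{vt}\le\sqrt2\,|X_{vt}|\,\|\mathbf X\|_F/R_t.$$

Multiplying these gives $a_{vt}^3\le2\|\mathbf X\|_F|X_{vt}|R_j$. By Hölder's inequality over the $2m$ ordered pairs,

$$A_\star\le(2m)^{2/3}\Big(4\|\mathbf X\|_F\sum_j\|\mathbf X_{:j}\|_1R_j\Big)^{1/3}=2^{4/3}A_{GS}\le3A_{GS}.\qquad∎$$

## Proof of Theorem 7

In both matrices, the rows through $\mathbf J/k$ have norm $\sqrt2k$ and the columns through it have norm $\sqrt{1+k^2}$.

Both matrices are $2^{-1/2}$-linked. An entry outside $\mathbf J/k$ is at least $2^{-1/2}$ times the norm of one of its lines, so we may take $i'=i$ and $j'=j$. For an entry $(i,j)$ of $\mathbf J/k$, let $j'$ be the first column and let $i'$ be the row in which column $j$ has the value $k$.

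Consider one of the $k^2$ rows through $\mathbf J/k$ and any set $S$ in (1). If $S$ contains at least half of the $k^4$ columns of $\mathbf J$, the first term is at least $(k^4/2)^{3/2}/k\ge k^5/3$. Otherwise the second term is at least $k^5/2$. So $A_\star\ge k^7/3$, and Theorem 4 gives the lower bound.

For (i), let $\mathbf Z$ consist of the block $\mathbf J/k$, and let $\mathbf Y$ consist of the remaining entries. Then $C_D(\mathbf Z)=k^6$ and $C_P(\mathbf Y)=4k^6+k^4$, while $m=k^6+2k^4+k^2$.

For (ii), the first column has $\ell_1$ norm $k^2+k^3$ and Euclidean norm $\sqrt2k^2$. The other $k^4$ columns have $\ell_1$ norm $2k$. Thus $\sum_j\|\mathbf X_{:j}\|_1^2$, $\sum_j\|\mathbf X_{:j}\|_1\|\mathbf X_{:j}\|$ and $\|\mathbf X\|_F^2$ are all $O(k^6)$. It follows that $A_{GS}=O(k^7)$. ∎
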